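# Long-Run Local and Remote Stochastic Games with Forged Packets: Locally Uncontrollable Unstable Modes Are Verifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local and remote stochastic nonzero-sum game, the remote player learns the state only from packets that its opponent sends over an erasure link. We let the local player forge these packets, and assume only that it keeps its own pathwise long-run average cost finite. The plant is a known linear Gaussian system that is reachable from its noise and satisfies the cooperative stabilizability conditions. We determine exactly which linear functions of the state the remote player can verify at delivery times, up to an error of zero average power. On a lossy link, they are the functions that vanish on every state from which the local player alone can keep the noise-free plant bounded. On a lossless link the verifiable space can be larger, and it is also determined. A whiteness test suffices, with no key, watermark or trusted sensor. If the locally uncontrollable modes avoid the unit circle and include unstable ones, stabilizing linear feedback of the unstable ones is enforced in a Nash equilibrium, by a strategy that does not depend on the local player's weights. If, in addition, the local player has no actuator, the least cost that the remote player can guarantee is computed explicitly.

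**Index Terms.** Stochastic nonzero-sum game, local and remote control, forged measurements, packet loss, Nash equilibrium.

## I. Introduction

In many networked systems, a local controller observes the plant and informs a remote controller over an unreliable link. The cooperative problem was solved by Ouyang, Asghari and Nayyar [2], [3]. Li, Qi and Lv [1] gave the two controllers different costs and studied the resulting nonzero-sum game. A game with delayed information is treated in [4].

The model of [1] assumes that a delivered packet contains the true state. Yet the packet is written by the opponent, who has a reason to distort it, and the remote player has no measurement of its own. It is therefore necessary to ask what the remote player can believe.

The closest literature gives little reason for optimism. In cheap talk, conflicting interests typically prevent full revelation [5], [6], and much of the positive theory lets the sensor commit to its reporting rule [7]. In long relationships, the receiver can test the frequencies of the reports [8]–[10]. The sender then remains free to misreport in ways that preserve the tested frequencies, so truthfulness needs a condition on its preferences.

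In control security, the classical whiteness test [11] is defeated by attacks that reproduce the law of the innovations [12], [15], and unstable modes are regarded as a vulnerability [13]. Watermarking [14], [15] restores a guarantee by adding a secret excitation to the input. It is unavailable in the architecture of [1], where the downlink reveals the remote input to the local player.

This paper shows that instability can replace the secret when the forger needs the plant to stay stable. Consider $x_{k+1}=ax_k+u_k+w_k$ with $|a|>1$ and a lossless link. Let $d_k$ be the state minus the report, and let $\nu_{k+1}=ad_k+w_k-d_{k+1}$ be the noise inferred from the reports. If $d$ is bounded in mean square, then

$$\sum_{j\ge0}a^{-j}\nu_{k+1+j}=ad_k+\sum_{j\ge0}a^{-j}w_{k+j}.$$

The lie $d_k$ is independent of the future noise. If $\nu$ is white with the correct variance, comparing variances gives $d_k=0$. A lie can be undetectable, or it can be corrected before it destabilizes the plant, but it cannot be both.

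Under the assumptions stated below, the contributions are as follows.

1. Theorems 1 and 2 identify the verifiable linear functions of the state. They allow packet loss, a hidden local actuator, singular noise covariance and eigenvalues on the unit circle. The converse holds for every remote strategy.
2. Theorem 3 constructs Nash equilibria in which the remote player enforces a chosen linear feedback of the locally uncontrollable unstable modes, without knowing the local weights. Locally uncontrollable eigenvalues on the unit circle are excluded here.
3. Theorem 4 gives the exact minimax remote cost when, in addition, the local player has no actuator. A forging sensor that needs stability is then worth exactly as much as an honest sensor of the unstable modes.

Several ideas are borrowed. Enforcement by statistical tests follows [8], [9]. The zero-power criterion and the attack by a simulated plant appear in [15]. The variance comparison above resembles Shiller's variance bound [16]. To our knowledge, authentication by instability and its exact extent have not been established before.

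Section II formulates the problem. Section III treats verification, and Section IV treats equilibria and guaranteed cost. Section V gives examples, and Section VI concludes.

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|a|_P^2=a^\top Pa$. A matrix is Schur if its eigenvalues lie in the open unit disc. The *power* of a sequence is

$$\|a\|^2=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}|a_k|^2 .$$

A sequence is *null* if its power is zero, and *null modulo* a subspace if its distance to that subspace is null. A Schur linear recursion preserves both finite power and nullity.

## II. Problem Formulation

The plant is

$$x_{k+1}=Ax_k+B^Lu_k^L+B^Ru_k^R+Dw_k,\qquad x_k\in\mathbb R^n. \tag{1}$$

The $w_k$ are i.i.d. standard Gaussian vectors, $D$ has full column rank, and $x_0\sim N(0,\Sigma_0)$ with $\Sigma_0>0$. The link variables $\gamma_k$ are i.i.d. Bernoulli with mean $p\in(0,1]$, and $q=1-p$. Each player has a private random seed. All these variables are independent, and the model is known to both players. The input $u^L$ may be absent.

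Step $k$ proceeds as follows.

1. The local player observes $x_k$ and sends any message $m_k\in\mathbb R^n$.
2. The remote player observes $(\gamma_k,\gamma_km_k)$, and the local player observes $\gamma_k$.
3. Both choose their inputs. The local player then observes $u_k^R$.

The remote player observes nothing else. A strategy, $f$ for the local player and $g$ for the remote player, is any sequence of Borel functions of the player's observations and seed. The local player is *honest* if $m_k=x_k$.

For $i\in\{L,R\}$, the pathwise cost is

$$J^i=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\Big(|x_k|_{Q^i}^2+|u_k^L|_{S^i}^2+|u_k^R|_{M^i}^2\Big), \tag{2}$$

with positive definite weights. A pair $(f,g)$ is *stable* if $J^L<\infty$ almost surely, which means that the state and both inputs have finite power. It is a *Nash equilibrium* if neither player can lower its own $\mathbb EJ^i$ by changing its strategy.

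**Assumption 1.** The pair $(A,D)$ is reachable, $(A,[B^L\ B^R])$ is stabilizable, and $q|\lambda|^2<1$ for every uncontrollable eigenvalue $\lambda$ of $(A,B^L)$.

Assumption 1 is in force throughout. Its last two conditions are those of the cooperative problem [3].

**Problem.** Determine what the remote player can learn, and what it can enforce, against all local strategies that keep the pair stable.

## III. Verifiable Functions of the State

**Definition 1.** A vector $\ell\in\mathbb R^n$ is *verifiable* if there are a remote strategy $g$ and estimates $\hat s_k$ such that:

1. $(f,g)$ is stable for some $f$;
2. whenever $(f,g)$ is stable, $\gamma_k(\hat s_k-\ell^\top x_k)$ is almost surely null.

The estimates may be any Borel functions of the remote player's entire record, including its future.

Let $\mathcal R$ be the reachable subspace of $(A,B^L)$. Fix $G$ such that $A_0=A+B^LG$ is Schur on $\mathcal R$. Let $\mathcal S\supseteq\mathcal R$ be the stable subspace of $A_0$. Let $\mathcal C$ be the real subspace spanned by the real and imaginary parts of its eigenvectors with eigenvalues on the unit circle. Generalized eigenvectors are not included.

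The subspace $\mathcal V=\mathcal S\oplus\mathcal C$ consists of the vectors with bounded forward $A_0$-orbit. Such an orbit is bounded exactly when it is bounded modulo $\mathcal R$. Hence $\mathcal V$ is the set of states from which the local player alone can keep the noise-free plant bounded. Define

$$\mathcal L=\begin{cases}\mathcal V,&p<1,\\[2pt] \mathcal R+\mathcal C+\sum_{j=0}^{n-1}A_0^j(\mathcal V\cap\operatorname{Im}D),&p=1.\end{cases} \tag{3}$$

This subspace is $A_0$-invariant and contained in $\mathcal V$. The two cases agree if $D$ is invertible.

**The test.** Let $H$ have full row rank and kernel $\mathcal R$. Then $HB^L=0$ and $HA=HA_0=\bar AH$ for a matrix $\bar A$. Starting from $\hat\xi_{-1}=0$ and $u_{-1}^R=0$, the remote player computes

$$\begin{aligned}\nu_k&=\gamma_k\big(Hm_k-\bar A\hat\xi_{k-1}-HB^Ru_{k-1}^R\big),\\ \hat\xi_k&=\bar A\hat\xi_{k-1}+HB^Ru_{k-1}^R+\nu_k .\end{aligned} \tag{4}$$

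Define $\nu^\circ$ and $\hat\xi^\circ$ by the same recursion, with the same inputs but with $x_k$ in place of $m_k$. The discrepancy $d=\hat\xi^\circ-\hat\xi$ satisfies

$$d_{k+1}+\nu_{k+1}=\bar Ad_k+\nu_{k+1}^\circ,\qquad d_k=H(x_k-m_k)\ \text{ if }\gamma_k=1. \tag{5}$$

For the analysis only, extend $(w,\gamma)$ to negative times. Let $k_0\ge0$ be the first delivery time, and let $\tau_k$ be the last $j\le k$ with $\gamma_j=1$. Put $t_k=k-\tau_{k-1}$ and

$$\mathbf w_k=(w_{k-t_k},\dots,w_{k-1}),\qquad F_t=[A_0^{t-1}D\ \cdots\ D],\qquad W_k=F_{t_k}\mathbf w_k .$$

The process $W$ is stationary and ergodic. Its covariance

$$\bar\Sigma=\sum_{j\ge0}q^jA_0^jDD^\top(A_0^\top)^j$$

is finite by Assumption 1. For $k>k_0$ and all strategies,

$$\nu_k^\circ=\gamma_kHW_k,\qquad Hx_k-\hat\xi_k^\circ=(1-\gamma_k)HW_k . \tag{6}$$

The reports are called *white* if, for every $j\ge0$,

$$\Lambda_j(N):=\frac1N\sum_{k=j}^N\nu_k\nu_{k-j}^\top\ \longrightarrow\ \Lambda_j^\circ:=\begin{cases}pH\bar\Sigma H^\top,&j=0,\\0,&j\ge1.\end{cases} \tag{7}$$

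A superscript $+$ denotes the class in $\mathbb R^n/\mathcal S$ of a vector in $\mathbb R^n$ or in $H\mathbb R^n\cong\mathbb R^n/\mathcal R$. The maps induced by $A,B^R,D$ are $A_+,B_+,D_+$. Every eigenvalue of $A_+$ has modulus at least one. Since $A_0$ is Schur on $\mathcal S$, we have the following fact.

**(F)** If $a_{k+1}-A_0a_k$ and $a_k^+$ both have finite power, or are both null, then the same holds for $a$. The analogous statement holds for $\bar A$.

**Lemma 1.** Let $\mu_{k+1}$ be square-integrable martingale differences for a filtration $(\mathcal H_k)$, and put $\sigma_k^2=\mathbb E[|\mu_{k+1}|^2\mid\mathcal H_k]$. Suppose that $(\mu_{k+1},\sigma_k)$ eventually agrees with a square-integrable stationary ergodic sequence. If $a_k$ is $\mathcal H_k$-measurable, then almost surely on $\{\|a\|<\infty\}$,

$$\frac1N\sum_{k<N}a_k\mu_{k+1}^\top\to0 .$$

*Proof.* Finite power implies $\sum_k|a_k|^2/(k+1)^2<\infty$. Fix an integer $c$. The series

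$$\sum_k\frac{a_k\mu_{k+1}^\top\mathbf 1\{\sigma_k\le c\}}{k+1}$$

converges almost surely on this event. Indeed, stopping it before its summed conditional variances exceed a constant gives an $L^2$-bounded martingale. Kronecker's lemma proves the claim for the truncated differences. By the ergodic theorem, the power of $\mu_{k+1}\mathbf 1\{\sigma_k>c\}$ tends to zero as $c\to\infty$. Cauchy–Schwarz completes the proof. ∎

Let $\mathcal G_k$ be generated by the whole sequence $\gamma$, both seeds, $x_0$, and the $w_j$ with $j<\max(\tau_k,k_0)$. The remote player's record up to time $k$ is $\mathcal G_k$-measurable, and so is $d_k$. By (6), $\nu_{k+1}^\circ\mathbf 1\{k\ge k_0\}$ satisfies Lemma 1 for this filtration. Together with the ergodic theorem, this shows that honest reports are almost surely white.

**Theorem 1.** Let both strategies be arbitrary. Almost surely on the event that the reports are white and that $x$ and $\hat\xi$ have finite power, $d$ is null modulo $H\mathcal L$. In particular, on this event $\gamma_k\ell^\top(m_k-x_k)$ is null for every $\ell\perp\mathcal L$.

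*Proof.* Work on the stated event. By (6), $d$ has finite power. Write $\delta=d^+$, $\eta=\nu^+$ and $\eta^\circ=(\nu^\circ)^+$, so that

$$\delta_{k+1}+\eta_{k+1}=A_+\delta_k+\eta_{k+1}^\circ. \tag{8}$$

The sample covariances of $\eta$ and $\eta^\circ$ converge to the same matrix $\Sigma_\eta$. In particular, $\eta_N$ and $\eta_N^\circ$ are $o(\sqrt N)$.

*Step 1: boundary terms.* No nonzero vector has a square-summable $A_+$-orbit. By compactness of the unit sphere,

$$\kappa_J:=\lambda_{\min}\Big(\sum_{j<J}(A_+^j)^\top A_+^j\Big)\to\infty .$$

For fixed $j$, (8) gives $\delta_{N+j}=A_+^j\delta_N+o(\sqrt N)$. Hence

$$\kappa_J\limsup_N|\delta_N|^2/N\le2\|\delta\|^2\quad\text{for all }J.$$

Thus $\delta_N=o(\sqrt N)$, and fixed index shifts do not affect the averages below.

*Step 2: the lie is uncorrelated with the reports.* Every sequence of horizons tending to infinity has a subsequence along which all the limits

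$$\Delta=\lim\frac1N\sum_{k<N}\delta_k\delta_k^\top,\qquad \Gamma_j=\lim\frac1N\sum_{j\le k<N}\delta_k\eta_{k-j}^\top$$

exist. Multiply (8) by $\eta_{k-j}^\top$ and average. Whiteness and Lemma 1 give $\Gamma_{j+1}=A_+\Gamma_j$.

Put $c=1/(1+|\Sigma_\eta|)$. Using whiteness again,

$$0\le\lim\frac1N\sum_{J\le k<N}\Big|\delta_k-c\sum_{j<J}\Gamma_j\eta_{k-j}\Big|^2\le\operatorname{tr}\Delta-c\sum_{j<J}|\Gamma_j|^2 .$$

Therefore $c\kappa_J|\Gamma_0|^2\le\operatorname{tr}\Delta$ for every $J$, and $\Gamma_0=0$.

*Step 3: covariance balance.* Take sample covariances of both sides of (8). The cross term on the left vanishes by Step 2, and the one on the right by Lemma 1. Thus

$$\Delta+\Sigma_\eta=A_+\Delta A_+^\top+\Sigma_\eta .$$

It follows that $A_+^j\Delta^{1/2}$ is bounded in $j$, so $\operatorname{Im}\Delta\subseteq\mathcal V/\mathcal S$. The sequence of horizons was arbitrary. Hence $d$ is null modulo $H\mathcal V$, which proves the theorem for $p<1$.

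*Step 4: the lossless link.* Let $p=1$. By (7), $\nu$ is null modulo $\operatorname{Im}HD$. The sequence

$$\nu_{k+1}^\circ-\nu_{k+1}=d_{k+1}-\bar Ad_k$$

is therefore null modulo both $\operatorname{Im}HD$ and $H\mathcal V$. It is then null modulo their intersection, which equals $H(\mathcal V\cap\operatorname{Im}D)$ because $\ker H\subseteq\mathcal V$.

Consequently, the class of $d$ in $\mathbb R^n/\mathcal L$ obeys a linear recursion with null input. Its stable spectral component is null. Since $\mathcal C\subseteq\mathcal L$, the stable subspace of this quotient is $\mathcal V/\mathcal L$. Step 3 shows that the other component is null too. ∎

**The audit.** To make whiteness compulsory, put

$$\Theta_N=\sum_{j\ge0}2^{-j}\min\{1,|\Lambda_j(N)-\Lambda_j^\circ|\}.$$

The reports are white exactly when $\Theta_N\to0$. Under honesty this holds almost surely, and the law of $\Theta$ does not depend on the inputs. Under that law, choose increasing integers $N_i$ with

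$$\mathbb P\Big(\sup_{N\ge N_i}\Theta_N>1/i\Big)\le2^{-i}.$$

An *alarm* occurs at time $k\in[N_i,N_{i+1})$ if $\Theta_k>1/i$. An *audited* remote strategy applies $u_k^R=ke_1$ at every alarm, where $e_1$ is a fixed unit vector. It has two properties.

**(A1)** Honest reports cause finitely many alarms almost surely, by the Borel–Cantelli lemma.

**(A2)** On $\{J^L<\infty\}$ there are finitely many alarms, so the reports are white. Indeed, an alarm at time $k$ costs the local player at least $\lambda_{\min}(M^L)k^2$.

**Theorem 2.** A vector $\ell$ is verifiable if and only if $\ell\perp\mathcal L$. One deterministic remote strategy verifies all such vectors, with the estimate $\ell^\top m_k$ at each delivery.

*Proof.* *Sufficiency.* By Assumption 1, some $K_+$ makes $A_++B_+K_+$ Schur. Let $g$ be audited, with $u_k^R=K_+\hat\xi_k^+$ outside alarms. If there are finitely many alarms, then $\nu$ has finite power. So do $\hat\xi^+$, $u^R$ and, by (F), $\hat\xi$.

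Honest reports and $u^L=Gx$ give a stable pair, by (A1), (6) and (F). For any stable pair $(f,g)$, property (A2) and Theorem 1 give the conclusion.

*Necessity.* Let $g$ verify $\ell$, and fix $f$ such that $(f,g)$ is stable. The local player can recover $w_k$ at time $k+1$. In each attack below, it constructs $(\tilde x_0,\tilde w)$ having the same joint law with $\gamma$ and the seeds of $f,g$ as $(x_0,w)$. It runs $f$ on a simulated plant driven by these variables and the actual remote inputs, and sends the simulated messages.

The simulated play $(\tilde x,\tilde u^L,u^R)$, together with the remote record, has the law induced by $(f,g)$. Hence it has finite power, and $\gamma(\hat s-\ell^\top\tilde x)$ is null. If the attack leaves the true play stable, verifiability forces

$$\|\gamma\,\ell^\top(x-\tilde x)\|=0\quad\text{almost surely}. \tag{9}$$

Below, $v$ is a private i.i.d. standard Gaussian sequence of the appropriate dimension.

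*Attack 1: hidden input.* Keep $x_0$ and $w$ unchanged, and apply $u^L=\tilde u^L+G(x-\tilde x)+v$. Then $x-\tilde x$ is the state of the system $(A_0,B^L)$ driven by $v$ from zero. It has finite power, and its stationary covariance has range $\mathcal R$. By (9), $\ell\perp\mathcal R$.

In the remaining attacks, the local player applies $u^L=Gx$. Then $x-\tilde x$ is the sum of a finite-power sequence in $\mathcal R$, driven by $B^L(G\tilde x-\tilde u^L)$, and the solution of

$$\theta_{k+1}=A_0\theta_k+D(w_k-\tilde w_k),\qquad\theta_0=x_0-\tilde x_0. \tag{10}$$

If $\theta$ has finite power, the play is stable, and (9) makes $\gamma\,\ell^\top\theta$ null.

*Attack 2: initial state.* Write $x_0=a+b$, where $a$ is the projection of $x_0$ on $\mathcal C$ in the inner product defined by $\Sigma_0^{-1}$. The two summands are independent. Take $\tilde x_0=b-a$ and $\tilde w=w$.

Then $\theta_k=2A_0^ka$ is bounded. The sequence $\ell^\top\theta_k$ is a trigonometric sum, with positive mean square whenever $\ell^\top a\ne0$. Multiplication by $\gamma$ multiplies this mean square by $p$. Since $a$ has full support in $\mathcal C$, we obtain $\ell\perp\mathcal C$.

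*Attack 3: all-pass filtering, for $p=1$.* Let $b$ be a unit vector with $Db\in\mathcal V$. Let $\chi$ be the monic polynomial with simple roots whose root set consists of $1$ and the unit-circle eigenvalues of $A_0$. Write $s=\deg\chi$ and

$$U(z)=1-\frac{s\chi(z)}{z\chi'(z)}.$$

This is a proper real rational function. Its poles lie in the open unit disc, by the Gauss–Lucas theorem and the simplicity of the roots. On the unit circle, away from the roots, $\operatorname{Re}(z\chi'/\chi)=s/2$. Hence $|U|=1$ on the circle.

Replace the scalar process $b^\top w$ by its image under the causal filter $U$, initialized with a privately drawn past. Leave the orthogonal components of $w$, and $x_0$, unchanged. The resulting $\tilde w$ is i.i.d. standard Gaussian.

The transfer function $(zI-A_0)^{-1}Db\,(1-U(z))$ is stable. Indeed, $Db\in\mathcal S\oplus\mathcal C$, so the first factor has no poles outside the closed unit disc, and its unit-circle poles are simple and cancelled by $\chi$. Thus the recursion in (10) has a stationary solution $\theta^*$ in $\mathcal V$, and $\theta_k=\theta_k^*-A_0^k\theta_0^*$ has finite power.

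Since $\ell\perp\mathcal C$, we have $\ell^\top A_0^k\theta_0^*\to0$. Therefore $\ell^\top\theta^*$ is null, which forces $\ell^\top(zI-A_0)^{-1}Db\equiv0$. Attacks 1–3 prove $\ell\perp\mathcal L$ for $p=1$.

*Attack 4: resampling between deliveries.* Let $\Pi_t$ be the orthogonal projection onto $\{\mathbf w:F_t\mathbf w\in\mathcal S\}$. Keep $x_0$ and the noise before $k_0$ unchanged. At each delivery time $k>k_0$, use

$$\tilde{\mathbf w}_k=(I-\Pi_{t_k})\mathbf w_k+\Pi_{t_k}\mathbf v_k, \tag{11}$$

where $\mathbf v_k$ is the corresponding block of $v$. Given $\gamma$, the sequence $\tilde w$ is i.i.d. standard Gaussian.

This attack is implementable. At every step, the local player prepares its message as though it will be delivered, rerunning the simulation from the last delivery. The intervening messages were lost and did not affect the remote inputs.

Define $\tilde W$ from $\tilde w$ as $W$ was defined from $w$. Both have finite power. For $k>k_0$,

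$$\theta_k=\beta_k+(1-\gamma_k)(W_k-\tilde W_k),\qquad \beta_k=A_0\beta_{k-1}+\gamma_k(W_k-\tilde W_k),$$

with $\beta_{k_0}=0$. The inputs to $\beta$ lie in $\mathcal S$, so $\theta$ has finite power. Given $\gamma$, these inputs are independent and centered. The ergodic theorem, keeping only the newest input and blocks of length $n$, gives

$$\|\gamma\,\ell^\top\theta\|^2\ge2p^2q^{n-1}|\Pi_nF_n^\top\ell|^2 .$$

If $p<1$, it follows that $\ell\perp\mathcal S\cap\operatorname{Im}F_n$. Reachability of $(A,D)$ gives $\operatorname{Im}F_n+\mathcal R=\mathbb R^n$, and hence $\mathcal S=\mathcal R+(\mathcal S\cap\operatorname{Im}F_n)$. Attacks 1, 2 and 4 prove $\ell\perp\mathcal V$. ∎

**Remark 1.** Packet loss can destroy verifiability. Suppose that there is one noise channel, no local actuator, no unit-circle eigenvalue, and at least one unstable eigenvalue. Reachability gives $\mathcal S\cap\operatorname{Im}D=\{0\}$. For $p=1$, the entire state is then verifiable. For every admissible $p<1$, only the unstable modes are.

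**Remark 2.** The reports also measure the size of a lie. Suppose that $A_+$ has no unit-circle eigenvalue, that $x$ and $\hat\xi$ have finite power, and that the sample autocovariances of $\eta$ converge to arbitrary limits $\Lambda_j^+$. Step 2 then gives $\Gamma_{j+1}=A_+\Gamma_j-\Lambda_{j+1}^+$, with $\Gamma_j$ bounded. Step 3 becomes

$$A_+\Delta A_+^\top-\Delta=\Lambda_0^+-\Sigma_\eta+\Gamma_0+\Gamma_0^\top,\qquad\Gamma_0=\sum_{j\ge1}A_+^{-j}\Lambda_j^+ .$$

This determines $\Delta$ from quantities known to the remote player. Small deviations from whiteness therefore permit only lies of small power in these modes.

## IV. Closed-loop Nash Equilibrium

### A. Preliminaries

**Assumption 2.** The pair $(A,B^L)$ has no uncontrollable eigenvalue on the unit circle, and at least one outside it.

Now $\mathcal L\subseteq\mathcal V=\mathcal S$. In coordinates $x=(x^s,x^+)$,

$$A=\begin{bmatrix}A_s&A_{s+}\\0&A_+\end{bmatrix},\quad B^L=\begin{bmatrix}B_s\\0\end{bmatrix},\quad B^R=\begin{bmatrix}B_s^R\\B_+\end{bmatrix},\quad D=\begin{bmatrix}D_s\\D_+\end{bmatrix},$$

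where $(A_s,B_s)$ is stabilizable and $A_+^{-1}$ is Schur.

**Definition 2.** A *verified law* consists of a Schur matrix $\Phi$, matrices $K$ and $C$, and a bounded sequence $(E_t)_{t\ge1}$ such that

$$CE_t=I,\qquad C\Phi=A_+C+B_+K .$$

Its audited strategy is

$$z_k=\Phi z_{k-1}+E_{t_k}(\nu_k^++B_+\rho_{k-1}),\qquad u_k^R=Kz_k+\rho_k. \tag{12}$$

Here $\rho_k=ke_1-Kz_k$ at alarms, and $\rho_k=0$ otherwise. We set $z_{-1}=0$ and $\rho_{-1}=0$, and use $E_1$ for $k\le k_0$.

These conditions give $Cz=\hat\xi^+$. They include every stabilizing static feedback of $\hat\xi^+$, and also allow dynamic compensation. Define the stationary nominal processes

$$z_k^\circ=\Phi z_{k-1}^\circ+\gamma_kE_{t_k}W_k^+,\qquad y_k^\circ=Cz_k^\circ+(1-\gamma_k)W_k^+ . \tag{13}$$

They depend only on $(w,\gamma)$.

### B. The equilibrium

**Theorem 3.** Under Assumptions 1 and 2, let $g$ be the audited strategy of any verified law.

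1. For every local strategy, $u^R-Kz^\circ$ and $x^+-y^\circ$ are almost surely null on $\{J^L<\infty\}$.
2. For all positive definite weights, there is a local strategy $f^*$, honest on the equilibrium path, such that $(f^*,g)$ is a Nash equilibrium with finite constant costs. Every best response to $g$ produces the same state and inputs, up to null sequences.

The proof uses two propositions.

**Proposition 1.** Part 1 of Theorem 3 holds.

*Proof.* By (A2), the reports are white and $\rho$ is eventually zero. Thus $z$ and $\hat\xi^+=Cz$ have finite power, and so does $\hat\xi$ by (F). Theorem 1 makes $d^+$ null. By (8), $\nu^+-(\nu^\circ)^+$ is null, and hence so is $z-z^\circ$. Finally, $x^+=Cz+d^++(1-\gamma)W^+$ after $k_0$. ∎

The local player therefore faces a tracking problem with exogenous data. Partition $Q^L$ into blocks $Q_{ss},Q_{s+},Q_{++}$. Let $P_L>0$ be the stabilizing solution of the algebraic Riccati equation for $(A_s,B_s,Q_{ss},S^L)$, and put

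$$R_L=S^L+B_s^\top P_LB_s,\qquad G_*=-R_L^{-1}B_s^\top P_LA_s,\qquad A_*=A_s+B_sG_* .$$

Let $\mathcal F_k$ be generated by $x_0$, the seeds, the $w_j$ with $j<k$, and the $\gamma_j$ with $j\le k$. Define

$$\begin{aligned}h_k&=A_{s+}y_k^\circ+B_s^RKz_k^\circ,\\ s_k&=\sum_{j\ge0}(A_*^\top)^j\,\mathbb E\big[Q_{s+}y_{k+j}^\circ+A_*^\top P_Lh_{k+j}\mid\mathcal F_k\big],\\ \bar s_k&=\mathbb E[s_{k+1}\mid\mathcal F_k],\qquad\phi_k=-R_L^{-1}B_s^\top(P_Lh_k+\bar s_k).\end{aligned}$$

These processes are stationary, ergodic and square integrable.

**Proposition 2.** There is a finite constant $J_*^L$ such that every local strategy has $J^L\ge J_*^L$ almost surely against $g$. On $\{J^L<\infty\}$, equality holds exactly when $u^L-G_*x^s-\phi$ is null. An honest strategy attains equality.

*Proof.* Put

$$V_k=|x_k^s|_{P_L}^2+2s_k^\top x_k^s,\qquad a_k=A_sx_k^s+B_su_k^L+h_k .$$

The Riccati equation and $s_k=Q_{s+}y_k^\circ+A_*^\top(P_Lh_k+\bar s_k)$ give

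$$\begin{aligned}&|x_k^s|_{Q_{ss}}^2+2(x_k^s)^\top Q_{s+}y_k^\circ+|u_k^L|_{S^L}^2+|a_k|_{P_L}^2+2\bar s_k^\top a_k-V_k\\&\qquad=|u_k^L-G_*x_k^s-\phi_k|_{R_L}^2+|h_k|_{P_L}^2+2\bar s_k^\top h_k-|\phi_k|_{R_L}^2 .\end{aligned}$$

Work on $\{J^L<\infty\}$. By Proposition 1, $x_{k+1}^s-a_k-D_sw_k$ is null. Up to terms whose averages vanish, the difference $V_{k+1}-|a_k|_{P_L}^2-2\bar s_k^\top a_k$ therefore equals

$$2a_k^\top(P_LD_sw_k+s_{k+1}-\bar s_k)+|D_sw_k|_{P_L}^2+2s_{k+1}^\top D_sw_k .$$

The first term averages to zero by Lemma 1. The others have constant ergodic averages. Proposition 1 also allows $x^+$ and $u^R$ to be replaced by their nominal values in the cost. The average of the first $N$ local stage costs is thus

$$J_*^L+\frac1N\sum_{k<N}|u_k^L-G_*x_k^s-\phi_k|_{R_L}^2-\frac{V_N}N+o(1), \tag{14}$$

where $J_*^L$ does not depend on the strategy.

Finite power gives, in each interval $[N,2N)$, a time $b$ at which $|V_b|$ is bounded by a constant independent of $N$. Evaluating (14) at these times proves the lower bound. It also shows that equality forces nullity. Conversely, $V_N\ge-s_N^\top P_L^{-1}s_N=-o(N)$, so nullity gives equality.

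The local player can compute $\phi$ up to a null sequence by drawing its own negative-time variables. After the first delivery, this substitution changes $z^\circ$, $y^\circ$ and $\phi$ only by geometrically decaying terms. Let it report honestly and apply $G_*x^s$ plus this version of $\phi$. The pair is stable by (A1) and the stability of $\Phi$ and $A_*$, so equality is attained. ∎

*Proof of Theorem 3.* Let $f^*$ follow the honest strategy of Proposition 2 as long as the remote inputs agree with $g$. The local player can check this, because $g$ is deterministic and uses only information that it also has. After a disagreement, it sends $0$ forever.

By Proposition 2, $f^*$ is a best response, and every best response makes $u^L-G_*x^s-\phi$ null. Since $A_*$ is Schur, Proposition 1 shows that all best responses give the same stationary ergodic play, up to null sequences. Both costs are therefore finite constants.

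Now let the remote player deviate. On paths where its inputs never disagree with $g$, its cost is unchanged. Suppose that the first disagreement occurs at time $t$. On that event, all remote inputs are functions of $\gamma$, the seeds, $x_0$ and $w_0,\dots,w_{t-1}$. Hence, for $k>t$,

$$A_+^{-k}x_k^+=b_k+\sum_{j=t}^{k-1}A_+^{-j-1}D_+w_j ,$$

where $b_k$ is a function of those same variables. The sum converges to a Gaussian vector independent of them. Its law has no atoms, because reachability gives $D_+\ne0$.

Finite power would require $A_+^{-k}x_k^+\to0$, which therefore has probability zero. Thus $J^R=\infty$ almost surely after a disagreement, and no deviation is profitable. ∎

### C. The guaranteed cost

Suppose now that there is no local actuator, so that $A_0=A$ and $H=I$. Let $P$ be the stabilizing Riccati solution for $(A,B^R,Q^R,M^R)$. Put

$$R=M^R+(B^R)^\top PB^R,\qquad K=-R^{-1}(B^R)^\top PA,\qquad\Psi=K^\top RK,$$

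$$Z=\sum_{j\ge0}A^j\Big(\sum_{t\ge1}p^2q^{t-1}F_t\Pi_tF_t^\top\Big)(A^\top)^j .$$

The inner sum is bounded by $p\bar\Sigma$ and has range in $\mathcal S$, so $Z$ is finite.

**Theorem 4.** Under Assumptions 1 and 2, with no local actuator,

$$\min_g\ \sup_{f:\,(f,g)\text{ stable}}\mathbb EJ^R=J^\star:=\operatorname{tr}(PDD^\top)+q\operatorname{tr}(\Psi\bar\Sigma)+\operatorname{tr}(\Psi Z). \tag{15}$$

The minimum is over all remote strategies that belong to some stable pair. It is attained by the audited strategy of a verified law, for which $J^R=J^\star$ almost surely in every stable pair.

*Proof.* Completion of squares and Lemma 1 show that, in any stable pair, the average of the first $N$ remote stage costs is

$$\operatorname{tr}(PDD^\top)+\frac1N\sum_{k<N}|u_k^R-Kx_k|_R^2-\frac{|x_N|_P^2}N+o(1). \tag{16}$$

Finite power also gives $\liminf_N|x_N|_P^2/N=0$.

Choose coordinates with $A_{s+}=0$, partition $\Sigma_t=F_tF_t^\top$ accordingly, and put

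$$E_t=\begin{bmatrix}\Sigma_t^{s+}(\Sigma_t^{++})^\dagger\\I\end{bmatrix},$$

where $\dagger$ denotes the pseudoinverse. These regression matrices are bounded, because $\Sigma_t^{ss}$ is bounded and $\Sigma_t^{++}\ge\Sigma_n^{++}>0$ for $t\ge n$.

Given $\gamma$, observing $W_k^+$ is equivalent to observing $(I-\Pi_{t_k})\mathbf w_k$. Hence

$$\zeta_k:=\gamma_k(W_k-E_{t_k}W_k^+)=\gamma_kF_{t_k}\Pi_{t_k}\mathbf w_k\in\mathcal S .$$

Define

$$r_k=\sum_{j\ge0}A^j\zeta_{k-j},\qquad\varepsilon_k=r_k+(1-\gamma_k)W_k .$$

Given $\gamma$, the two summands of $\varepsilon_k$ are centered and involve disjoint noise variables. Thus $\varepsilon$ has covariance $Z+q\bar\Sigma$. Since $W_{k+1}=A(1-\gamma_k)W_k+Dw_k$, the process $\check x=x-\varepsilon$ satisfies

$$\check x_{k+1}=A\check x_k+B^Ru_k^R+\gamma_{k+1}E_{t_{k+1}}W_{k+1}^+ . \tag{17}$$

*Upper bound.* Use the verified law with these $K$ and $E_t$, and with $\Phi=A+B^RK$ and $C=[0\ \ I]$. In every stable pair, Proposition 1 makes $u^R-Kz^\circ$ and $(\check x-z^\circ)^+$ null. By (13), (17) and (F), $\check x-z^\circ$ is null. Hence $u^R-Kx+K\varepsilon$ is null, and (16) gives $J^R=J^\star$.

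*Lower bound.* Start from any stable pair $(f,g)$ and apply Attack 4. That construction gives a stable pair for $p=1$ as well. Put $a=u^R-K\check x$, which has finite power. We claim that

$$\frac1N\sum_{k<N}a_k\varepsilon_k^\top\to0 . \tag{18}$$

Let $\mathcal K$ be generated by $\gamma$, the seeds (including $v$), $x_0$, the noise before $k_0$, and the retained components $(I-\Pi_{t_k})\mathbf w_k$ at deliveries $k>k_0$. By (11) and (17), the whole sequence $a$ is $\mathcal K$-measurable. Given $\mathcal K$, the $\zeta_k$ with $k>k_0$ are independent and centered. Lemma 1 therefore shows that $a_k\zeta_{k-j}^\top$ averages to zero for each $j$.

Next,

$$(1-\gamma_k)W_k=\sum_{j\ge1}\mathbf 1\{\tau_k\le k-j\}A^{j-1}Dw_{k-j}.$$

By (17), $a_k$ is $\mathcal G_k$-measurable. So $a_k\mathbf 1\{k_0\le\tau_k\le k-j\}$ is determined by $\gamma$, the seeds, $x_0$ and the noise before time $k-j$. Lemma 1 applies to each term of this series too.

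In both series, the ergodic theorem shows that the power of the tail tends to zero as more terms are retained. Cauchy–Schwarz proves (18).

Since $u^R-Kx=a-K\varepsilon$, the middle term of (16) is at least $\operatorname{tr}(\Psi(Z+q\bar\Sigma))+o(1)$. Hence $J^R\ge J^\star$ almost surely. ∎

**Remark 3.** The same completion of squares, with $r$ omitted, shows that the first two terms of (15) are the optimal cost with a cooperative sensor; compare [17]. Thus $\operatorname{tr}(\Psi Z)$ is the exact cost of mistrust. It vanishes when $\mathcal L=\{0\}$. In that case, Theorem 3 gives the remote player its cooperative-sensor optimum in equilibrium, whatever the local weights are.

## V. Numerical Example

Take no local actuator and

$$A=\begin{bmatrix}1/2&0\\0&2\end{bmatrix},\quad D=\begin{bmatrix}1\\1\end{bmatrix},\quad B^R=M^R=I_2,\quad Q^R=\begin{bmatrix}7/8&0\\0&4/5\end{bmatrix}.$$

Both assumptions hold for $q<1/4$. One finds $P=\operatorname{diag}(1,4)$, $\Psi=\operatorname{diag}(1/8,64/5)$ and

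$$F_t\Pi_tF_t^\top=\operatorname{diag}(c_t,0),\qquad c_t=\frac43(1-4^{-t})-\frac{3t^2}{4^t-1}.$$

In particular, $c_1=0$ and $c_2=9/20$. Theorem 4 gives

$$J^\star=5+\frac q{8-2q}+\frac{64q}{5(1-4q)}+\frac{p^2}6\sum_{t\ge2}q^{t-1}c_t .$$

For $q=0$, both coordinates are verifiable and mistrust costs nothing. For $q>0$, the first coordinate is not verifiable, and mistrust costs $3q/40+O(q^2)$. At $q=0.1$, it adds about $0.0074$ to a cooperative cost of about $7.1462$.

Theorem 2 also covers the double integrator

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B^R=\begin{bmatrix}0\\1\end{bmatrix},\qquad D=I_2,$$

with no local actuator. Here $\mathcal L$ is the position axis for every $p>0$. The velocity is verifiable and the position is not.

## VI. Conclusion

We have removed the assumption of truthful packets from the long-run local and remote game. Under Assumption 1, the subspace $\mathcal L$ describes exactly what a local player that needs stability can conceal. Under Assumption 2 as well, verified linear laws are sustained in Nash equilibrium. When there is also no local actuator, the minimax remote cost is (15).

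The results have four limits. They use pathwise average costs, under which finitely many alarms are free, and they give no bound on expected finite-horizon costs. The equilibria use threats and are not claimed to be subgame perfect. The converses range over all stable local behavior, so a remote player that knows the local weights may do better. Finally, the guarantees do not apply to a forger that is willing to lose the plant.
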